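# On untrimmed semiparametric likelihood estimation in single-index regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the Klein–Spady estimator of a single-index model for a response with finitely many values, in its plainest form. The leave-one-out log-likelihood is maximized jointly over the index, in a compact set, and over all positive bandwidths, with no trimming and no pilot estimator. We assume that the link and the conditional density of one covariate are smooth, that this covariate has a moment of order $a$, and that the other covariates have all moments. For the kernel $\exp(-|u|^\kappa)$, $\kappa\ge2$, we prove that the estimator attains the semiparametric efficiency bound, and that Wilks' theorem holds, if $\kappa(1/8+1/a)<1/2$. If the inequality is strictly reversed, root-$n$ consistency fails in some model. For the Gaussian kernel the threshold is thus eight moments. When all moments exist, the selected bandwidth is $n^{-1/(4+\kappa)+o(1)}$ rather than $n^{-1/5}$. Under further conditions, met by logit and probit models with Gaussian covariates, the index converges at the rate $n^{-4/(4+\kappa)+o(1)}$ if $\kappa>4$, and more slowly than every power of $n$ with the quartic or Epanechnikov kernel.

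*Key words:* single-index model, binary choice, trimming, likelihood cross-validation, semiparametric efficiency, spacings.

*MSC:* 62G05, 62G08, 62G20.

## 1 Introduction

Let $(Y_i,X_i)$, $1\le i\le n$, be independent copies of $(Y,X)$, where $Y\in\{1,\dots,m\}$ and $X=(X^{(1)},Z)\in\mathbb R\times\mathbb R^{d-1}$. Write $X\theta=X^{(1)}+\theta^TZ$. The single-index model states that
$$P(Y=y\mid X)=r_y(X\theta_0),\qquad 1\le y\le m, \tag{1.1}$$
with $\theta_0$ and the functions $r_y$ unknown. For $m=2$ this is the semiparametric binary choice model. Klein and Spady (1993) proposed to insert a leave-one-out Nadaraya–Watson estimator into the likelihood. This gives the criterion
$$L(\theta,h)=\sum_{i=1}^n\log\hat r_i,\qquad \hat r_i=\frac{\sum_{j\ne i}1\{Y_j=Y_i\}\,K\big((X_i\theta-X_j\theta)/h\big)}{\sum_{j\ne i}K\big((X_i\theta-X_j\theta)/h\big)}, \tag{1.2}$$
which we set to $-\infty$ if a numerator vanishes.

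Härdle, Hall and Ichimura (1993) showed, for least squares, that one criterion can select both $\theta$ and $h$. Delecroix, Hristache and Patilea (2004), hereafter DHP, carried this idea over to general contrasts, including likelihoods. Together the two proposals suggest an estimator with no tuning constant:
$$(\hat\theta,\hat h)=\arg\max_{\theta\in\Theta,\ h>0}L(\theta,h). \tag{1.3}$$

The theorems of those papers do not cover (1.3). They remove or downweight observations in sparse regions, and they confine $h$ to a prescribed range. DHP remark that in applications the trimming can often be left out. We determine when this is legitimate for the criterion (1.2).

Let $K(u)=\exp(-|u|^\kappa)$ with $\kappa\ge2$, and let $E|X^{(1)}|^a<\infty$. Under the assumptions of Appendix A, which require smoothness and all moments of $Z$, the answer is governed by the inequality
$$\kappa\Big(\frac18+\frac1a\Big)<\frac12 . \tag{1.4}$$
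If (1.4) holds, $\hat\theta$ is efficient and the likelihood ratio statistic is asymptotically chi-squared. If it is strictly reversed, root-$n$ consistency can fail. For $\kappa>4$ it fails even in a probit model with Gaussian covariates. In that model the quartic kernel gives no polynomial rate at all.

The cause is a small number of observations that lie closer to an observation with another response than to any with their own. They penalize small bandwidths so heavily that no lower limit on $h$ is needed, and they determine $\hat h$ to first order. Condition (1.4) ensures that they do not push $\hat h$ above $n^{-1/8}$.

Section 2 reviews earlier work and Section 3 describes the method. Section 4 contains the theorems, and Section 5 concludes. The assumptions and technical proofs are in the appendices.

## 2 Motivations

### 2.1 Trimming, bandwidth range and pilot estimation

Put $T=X\theta_0$. The efficient score and the information in model (1.1) are
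$$s=\frac{r_Y'(T)}{r_Y(T)}\{Z-E(Z\mid T)\},\qquad I=E(ss^T).$$
For $m=2$, $I^{-1}$ is the bound of Chamberlain (1986) and Cosslett (1987). Trimming at a fixed level, as in DHP, restricts the expectation defining $I$ to a subset, and so generally loses information. Klein and Spady reach the bound by letting the trimming vanish at a controlled speed, which introduces further constants.

**Table 1.** Devices used in the theory of kernel-based single-index estimators.

| | Trimming | Bandwidth | Pilot or localization of $\theta$ |
|---|---|---|---|
| Ichimura (1993) | fixed set | deterministic | no |
| Klein and Spady (1993) | vanishing | deterministic | yes |
| Härdle, Hall and Ichimura (1993) | fixed set | joint, of order $n^{-1/5}$ | yes |
| DHP | fixed density level | joint, between $n^{-1/4}$ and $n^{-1/8}$ | yes |
| Theorem 4.2 below | none | joint, all $h>0$ | no |

Later work on data-driven bandwidths keeps a trimming function (Escanciano, Jacho-Chávez and Lewbel (2014); Hristache, Li and Patilea (2016)). Efficiency has also been obtained for estimators built on other principles, for instance by Kuchibhotla and Patra (2020) and Xu, Jia, Chen and Chen (2026). We know of no distribution theory for (1.3).

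Yet (1.3) is close to what is computed. Joint maximization with a Gaussian kernel is implemented in the package of Hayfield and Racine (2008). With that kernel, (1.2) is also the logarithmic criterion of neighbourhood components analysis for the projection $(1,\theta)/h$ (Goldberger, Roweis, Hinton and Salakhutdinov (2004)).

### 2.2 Likelihood cross-validation and the tails

In density estimation, likelihood cross-validation is known to be sensitive to extreme spacings (Schuster and Gregory (1981); Broniatowski, Deheuvels and Devroye (1989)). Hall (1987) showed that its behavior depends jointly on the tails of the kernel and of the density. Hall and Morton (1993) studied the corresponding entropy estimator.

The idea that isolated observations can govern the bandwidth is taken from this literature. Here the spacings depend on $\theta$, and the question concerns $\hat\theta$. We therefore have to control the gradient of the untrimmed criterion, uniformly in $\theta$ and $h$.

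## 3 Methodology

Unless a compact kernel is mentioned, $K(u)=\exp(-|u|^\kappa)$ with $\kappa\ge2$. Fix
$$0\le\rho<\min(1/6,1/\kappa)$$
such that $X^{(1)}$ has all moments of order less than $1/\rho$, and put $R=n^\rho$.

We abbreviate "with probability tending to one" by w.h.p. We write $\xi\prec\xi'$, or $\xi=O_\prec(\xi')$, if for every $\varepsilon>0$, w.h.p., $|\xi|\le n^\varepsilon\xi'$ simultaneously for all indices and parameters concerned. Thus $|Z_i|\prec1$ and $|X_i|\prec R$. The symbol $\nabla$ is the gradient in $\theta$. The letters $c,C$ denote positive constants that may change from line to line.

### 3.1 The smoothed likelihood

*Group* $y$ consists of the observations with response $y$, and group $0$ is the whole sample. Let $U$ be independent of the data, with density $K/\int K$. Let $f_y(\cdot;\theta,h)$ be the sub-density of $X\theta+hU$ on group $y$, and put $F_y(x;\theta,h)=f_y(x\theta;\theta,h)$. Replacing the kernel sums in (1.2) by their means gives
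$$L^*(\theta,h)=\sum_i\ell(Y_i,X_i;\theta,h),\qquad \ell(y,x;\theta,h)=\log\frac{F_y(x;\theta,h)}{F_0(x;\theta,h)} .$$
Put $M(\theta,h)=E\ell(Y,X;\theta,h)$ and $M_0=M(\theta_0,0)$. With the densities taken at $(\theta,0)$, define
$$B(\theta)=\frac{(EU^2)^2}{8}\sum_{y=1}^m\int\Big(\frac{f_y''}{f_y}-\frac{f_0''}{f_0}\Big)^2f_y .$$

The function $L^*$ is a smooth parametric log-likelihood in $(\theta,h)$, including at $h=0$. Lemma B.2 shows that $B(\theta_0)>0$ and that, uniformly on $\Theta\times[0,1]$,
$$L^*=nM+O_P(\sqrt n),\qquad M_0-M(\theta,h)\ge c\,(|\theta-\theta_0|^2+h^4), \tag{3.1}$$
$$h\,\partial_hL^*=-4nh^4\{B(\theta)+O(h)\}+O_P(\sqrt n\,h^2), \tag{3.2}$$
$$\nabla L^*(\theta,h)=\nabla L^*(\theta,0)-nh^4\{\nabla B(\theta)+O(h)\}+O_P(\sqrt n\,h^2). \tag{3.3}$$
On shrinking neighborhoods of $\theta_0$,
$$\nabla L^*(\theta,0)=\sum_is_i-n\{I+o_P(1)\}(\theta-\theta_0). \tag{3.4}$$

### 3.2 The isolated observations

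Let $D_i(\theta)$ be the distance from $X_i\theta$ to the nearest other index value with the same response. Let $\bar D_i(\theta)$ be the distance to the nearest one with a different response. Define
$$A(\theta)=\sum_i\{D_i(\theta)^\kappa-\bar D_i(\theta)^\kappa\}_+ .$$
Within a group, nearest-neighbor distances add up to at most twice the range. This and Lemma C.1 give
$$\sum_iD_i(\theta)\prec R,\qquad 1\prec A(\theta)\prec R^\kappa . \tag{3.5}$$

DHP split their criterion into a parametric part, a nonparametric part and a remainder. Without trimming, the appropriate splitting is
$$L(\theta,h)=L^*(\theta,h)-A(\theta)h^{-\kappa}+\text{remainder}.$$
A rough bound on the remainder (Lemma D.1) shows that, for some $\eta>0$, w.h.p.
$$|\hat\theta-\theta_0|\le n^{-\eta},\qquad n^{-2/3}<\hat h\le n^{-\eta} \tag{3.6}$$
(Proposition E.1). For bandwidths in this range, Proposition D.2 gives
$$h\,\partial_h(L-L^*)=\kappa A(\theta)h^{-\kappa}+O_\prec(R/h+\sqrt n\,h^2), \tag{3.7}$$
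$$\nabla(L-L^*)=\sum_{i\in S}\nabla\log\hat r_i+O_\prec(R\,\delta^{\kappa-2}h^{-\kappa}+\sqrt n\,h^2). \tag{3.8}$$
Here $\delta\ge4h\log n$, and $S$ is any set with $\{i:D_i>\delta\}\subset S\subset\{i:D_i>\delta/4\}$. Moreover,
$$\nabla\log\hat r_i\prec h^{-1}+D_i^{\kappa-1}h^{-\kappa},\qquad \nabla(L-L^*)\prec R^{\kappa-1}h^{-\kappa}+\sqrt n\,h^2 . \tag{3.9}$$

By (3.6) the maximizer is an interior point. With (3.3) and (3.4), the equation $\nabla L=0$ becomes
$$n\{I+o_P(1)\}(\hat\theta-\theta_0)=\sum_is_i-n\hat h^4\{\nabla B(\theta_0)+O(n^{-\eta})\}+\nabla(L-L^*)(\hat\theta,\hat h)+o_P(\sqrt n). \tag{3.10}$$

## 4 The main results

We begin with the bandwidth.

**Theorem 4.1** *Let Assumptions A.1–A.3 hold, let $\kappa\ge2$, and let $E|X^{(1)}|^a<\infty$ for some $a>\max(6,\kappa)$. Then w.h.p. the maximum in (1.3) is attained, and for some $c>0$*
$$\hat h^{4+\kappa}=\frac{\kappa A(\hat\theta)}{4nB(\theta_0)}\{1+O_P(n^{-c})\}. \tag{4.1}$$
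*If $X^{(1)}$ has all moments, then $\hat h=n^{-1/(4+\kappa)+o_P(1)}$.*

**Proof.** By (3.2), (3.6) and (3.7), the equation $\partial_hL=0$ reads
$$4n\hat h^4\{B(\theta_0)+O(n^{-\eta})\}=\kappa A(\hat\theta)\hat h^{-\kappa}+O_\prec(R/\hat h+\sqrt n\,\hat h^2).$$
Let $V=n\hat h^4+A(\hat\theta)\hat h^{-\kappa}$ and $w=(\kappa-1)/(\kappa+4)$. Then
$$V\ge(n\hat h^4)^w\{A(\hat\theta)\hat h^{-\kappa}\}^{1-w}=n^wA(\hat\theta)^{1-w}/\hat h .$$
Since $w\ge1/6>\rho$, (3.5) shows that both $R/\hat h$ and $\sqrt n\,\hat h^2\le\sqrt V$ are $O_P(n^{-c}V)$. This proves (4.1). The last assertion follows from (3.5) with $\rho=0$. ∎

With the Gaussian kernel and light tails, $\hat h$ is therefore $n^{-1/6+o_P(1)}$. The order $n^{-1/5}$ established by DHP depends on their trimming. The index is nevertheless estimated efficiently.

**Theorem 4.2** *Let Assumptions A.1–A.3 hold, let $\kappa\ge2$ and $E|X^{(1)}|^a<\infty$, and suppose that (1.4) holds. Then*
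$$\sqrt n(\hat\theta-\theta_0)=I^{-1}\frac1{\sqrt n}\sum_is_i+o_P(1)\xrightarrow{\mathcal D}\mathcal N(0,I^{-1}),$$
$$2\Big\{L(\hat\theta,\hat h)-\sup_{h>0}L(\theta_0,h)\Big\}\xrightarrow{\mathcal D}\chi^2_{d-1}.$$

**Proof.** Take $\rho=1/a$. Condition (1.4) says that
$$V_n:=n(R^\kappa/n)^{4/(4+\kappa)}=n^{1/2-c}.$$
It implies $\kappa<4$, $\rho<1/8$ and $\kappa\rho<1/4$. By (3.5) and (4.1), $n\hat h^4\prec V_n$ and $\hat h^{-\kappa}\prec\sqrt n$. Then (3.9) and (3.10) give $|\hat\theta-\theta_0|\prec R^{\kappa-1}n^{-1/2}$. Hence w.h.p. $\hat\theta$ lies in
$$\Theta_n=\{\theta:|\theta-\theta_0|\le n^{-1/5}/R\}.$$

Let $A_*=\min_{\Theta_n}A$, and let $\tilde h$ maximize $L(\theta_0,\cdot)$. The proof of (4.1) applies also to $(\theta_0,\tilde h)$. For a small $c$, therefore, both $\hat h$ and $\tilde h$ lie w.h.p. in
$$H_n=\big[c(A_*/n)^{1/(4+\kappa)},\ n^{-1/8-c}\big].$$
We claim that
$$\nabla L(\theta,h)=\nabla L^*(\theta,0)+o_P(\sqrt n)\quad\text{uniformly on }\Theta_n\times H_n. \tag{4.2}$$

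Apply (3.8) with $\delta=1$ and $S=\{i:D_i(\theta_0)>1/2\}$. On $\Theta_n$, all distances move by $O_\prec(n^{-1/5}/R)$. Fix a small $\varepsilon>0$. By Lemma C.2(a), $S$ splits into two sets $S_1,S_2$, not depending on $\theta$, such that throughout $\Theta_n$
$$\bar D_i-D_i\ge n^{-\varepsilon}D_i/R\quad(i\in S_1),\qquad D_i-\bar D_i\ge n^{-\varepsilon}D_i/R\quad(i\in S_2).$$

For $i\in S_1$ the margin exceeds $h$ by a power of $n$, because $\rho<1/8$. The observations with another response then have relative weight at most $n\exp(-n^c)$ in $\hat r_i$. Logarithmic derivatives of the weights are polynomially bounded, so $S_1$ contributes $o_P(1)$.

Each $i\in S_2$ contributes at least $n^{-\varepsilon}D_i^\kappa/R$ to $A$ at every point of $\Theta_n$, and $D_i$ varies there by a factor $1+o(1)$. Hence $\sum_{S_2}D_i^\kappa\prec RA_*$. Together with $\sum_iD_i\prec R$, Hölder's inequality gives
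$$\sum_{i\in S_2}D_i^{\kappa-1}\prec RA_*^{(\kappa-2)/(\kappa-1)} .$$
By (3.8) and (3.9),
$$\nabla(L-L^*)\prec RA_*^{(\kappa-2)/(\kappa-1)}(n/A_*)^{\kappa/(4+\kappa)}+\sqrt n\,h^2 .$$
The first term is monotone in $A_*$, so by (3.5) it suffices to evaluate it at $A_*=1$ and $A_*=R^\kappa$. The two values are $Rn^{\kappa/(4+\kappa)}$ and $R^{-1/(\kappa-1)}V_n$, and both are at most $V_n$. With (3.3), this proves (4.2).

The expansion of $\hat\theta$ follows from (3.4) and (4.2). Integrating (4.2) from $\theta_0$ to $\hat\theta$ gives, uniformly in $h\in H_n$,
$$L(\hat\theta,h)-L(\theta_0,h)=\frac1{2n}\Big(\sum_is_i\Big)^TI^{-1}\Big(\sum_is_i\Big)+o_P(1).$$
The difference $L(\hat\theta,\hat h)-L(\theta_0,\tilde h)$ lies between the values of the left side at $\tilde h$ and at $\hat h$. This gives the chi-squared limit. ∎

The next result shows that (1.4) is sharp, apart from the case of equality.

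**Theorem 4.3** *(a) Let $\kappa\ge2$ and $0<a<\infty$ satisfy $\kappa(1/8+1/a)>1/2$. There is a binary model satisfying A.1–A.3, with $E|X^{(1)}|^a<\infty$, in which $\sqrt n\,|\hat\theta-\theta_0|\to\infty$ in probability.*

*(b) Let $\kappa>4$. In every model satisfying A.1–A.4 in which $X^{(1)}$ has all moments,*
$$|\hat\theta-\theta_0|=n^{-4/(4+\kappa)+o_P(1)} .$$

**Proof.** (a) Choose $\rho>0$ with
$$(4-\kappa)/(8\kappa)<\rho<\min(1/a,1/6,1/\kappa).$$
Take $d=m=2$, $\Theta=[-1,1]$ and $\theta_0=0$. Let $T=X^{(1)}$ have the Student law with $1/\rho$ degrees of freedom, and let $r_1(t)=\frac12+\frac14\tanh t$. Let $Z=\mu(T)+\xi$, where $\mu(t)=q\tanh(t/q)$ and $\xi$ is an independent logistic variable. The functions $p_y$ of A.2 and their logarithmic derivatives are bounded, $X$ has a positive density, and $r_1$ is strictly increasing. Hence A.1–A.3 hold.

At $\theta=0$ we have $\partial_\theta f_y=-(\mu f_y)'$. Also, $B$ is proportional to $\sum_{y\ge1}\int f_y''^2/f_y-\int f_0''^2/f_0$. By dominated convergence, as $q\to\infty$, $\nabla B(0)$ tends to its value for $\mu(t)=t$. That choice rescales $T$ by $1+\theta$, so the value is $-4B(0)$. As $B(0)>0$ does not depend on $q$, we can fix $q$ with $\nabla B(0)\ne0$.

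For small $\varepsilon$, let $x=Rn^{-\varepsilon}$ and $b=xn^{-\varepsilon/\rho}$. On $[x,2x]$ both $f_1$ and $f_2$ are of order $1/(nb)$. The block argument in the proof of Lemma C.1 gives w.h.p. an $i$ with $D_i(0)\ge2b$ and $\bar D_i(0)\le b$. Changing $\theta$ moves distances by $O_\prec(1)$, so $A(\hat\theta)=R^\kappa n^{o_P(1)}$.

By (4.1), $n\hat h^4=V_nn^{o_P(1)}$, and now $V_n=n^{1/2+c}$. By (3.9), $\nabla(L-L^*)=o_P(n\hat h^4)$. Equation (3.10) yields
$$\hat\theta-\theta_0=-\hat h^4\{I^{-1}\nabla B(0)+o_P(1)\},$$
which proves (a).

(b) Take $\rho=0$ and $0<\zeta<\eta/20$. Almost surely $A$ is differentiable at $\theta_0$. Put $\Xi=\nabla A(\theta_0)$. We first show that
$$\nabla(L-L^*)(\hat\theta,\hat h)=-\hat h^{-\kappa}\{\Xi+O_P(n^{-c})\}. \tag{4.3}$$

Apply (3.8) with $\delta=2n^{-\zeta}$ and $S=\{i:D_i(\theta_0)>n^{-\zeta}\}$. This set has $O_\prec(n^\zeta)$ elements. By Theorem 4.1, the error in (3.8) is $O_P(n^{-c}\hat h^{-\kappa})$.

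Both $\log\hat r_i$ and the $i$th term of $A$ are differences of a term for group $Y_i$ and a term for group $0$. Terms whose nearest-neighbor distance at $\theta_0$ is at most $n^{-\zeta}$ contribute $O_\prec(n^{-\zeta(\kappa-2)})$ to $\Xi$ and to $\hat h^\kappa\sum_S\nabla\log\hat r_i$. This follows from (3.5) and (D.3).

For each remaining term, Lemma C.2(b) shows that the nearest neighbor $j$ at $\theta_0$ is still nearest at $\hat\theta$, by a margin $n^{-10\zeta}/2$. This margin exceeds $\hat h$ by a power of $n$, so the other neighbors have exponentially small relative weight. Up to a negligible error, the gradient of that term is $-\hat h^{-\kappa}\nabla|X_i\theta-X_j\theta|^\kappa$ at $\hat\theta$. Replacing $\hat\theta$ by $\theta_0$ in all these terms costs $O_\prec(n^{\zeta-\eta}\hat h^{-\kappa})$. This proves (4.3).

By (3.5), $A(\hat\theta)=A(\theta_0)+O_\prec(n^{-\eta})$. Since $\kappa>4$, $\sqrt n\,\hat h^\kappa=O_P(n^{-c})$. Thus (3.10), (4.1) and (4.3) give
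$$n\hat h^\kappa\{I+o_P(1)\}(\hat\theta-\theta_0)=-\Xi-\frac{\kappa A(\theta_0)}{4B(\theta_0)}\nabla B(\theta_0)+O_P(n^{-c}). \tag{4.4}$$
The right side is $O_\prec(1)$. It remains to bound it from below.

Write $\Xi=\sum_k\alpha_kZ_k$, where $\alpha_k=\partial A/\partial T_k$ depends only on the pairs $(T_i,Y_i)$. Each nearest-neighbor distance enters two coefficients, so
$$\sum_k|\alpha_k|^{1/(\kappa-1)}\le C\sum_iD_i\prec1 .$$
Since $A$ is homogeneous of degree $\kappa$ in the $T_k$,
$$1\prec\kappa A(\theta_0)=\sum_k\alpha_kT_k\prec\max_k|\alpha_k|^{(\kappa-2)/(\kappa-1)} .$$

Given the pairs $(T_i,Y_i)$, the $Z_k$ are independent, with the laws of $Z$ given $T=T_k$. By A.4, $v^T\Xi$ then has a conditional density bounded by $C/\max_k|\alpha_k|\prec1$, while $A(\theta_0)$ is fixed. The right side of (4.4) therefore has norm $n^{o_P(1)}$. Finally, $n\hat h^\kappa=n^{4/(4+\kappa)+o_P(1)}$. ∎

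The kernels used by DHP have compact support. The compact kernels defined in Appendix A include the quartic kernel of their simulations. Put $D(\theta)=\max_iD_i(\theta)$. For these kernels, $L(\theta,h)$ is finite exactly when $h>D(\theta)$.

**Theorem 4.4** *Let $K$ be a compact kernel, let A.1–A.4 hold, and let $X^{(1)}$ have all moments. For every $\varepsilon>0$, w.h.p., $L=-\infty$ on $\Theta\times(0,n^{-\varepsilon}]$.*

*Suppose also that $D(\theta_0)\to0$ in probability, and let $L(\hat\theta,\hat h)\ge\sup L-1$. Then $\hat\theta$ is consistent, but*
$$P(|\hat\theta-\theta_0|\le n^{-\eta})\to0\qquad\text{for every }\eta>0 .$$

**Proof.** The first assertion follows from Lemma C.1. Put $D_0=D(\theta_0)$. By Lemma D.1 and (3.1), $L(\theta_0,D_0+1/n)/n\to M_0$. Hence $\hat h\le1$ w.h.p., by (E.1). Lemma D.1 and (3.1) then give, w.h.p.,
$$M(\hat\theta,\hat h)\ge M(\theta,D(\theta))-n^{-1/3}\quad\text{whenever }D(\theta)\le1/2. \tag{4.5}$$
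Taking $\theta=\theta_0$ shows that $(\hat\theta,\hat h)\to(\theta_0,0)$ in probability.

We may assume $\eta<1/3$. Suppose that $|\hat\theta-\theta_0|\le n^{-\eta}$. Then $\hat h>D(\hat\theta)=D_0+O_\prec(n^{-\eta})$. By Lemma B.2, $\partial_hM(\theta_0,h)\le-ch^3$ for small $h>0$. Hence
$$M(\hat\theta,\hat h)\le M(\theta_0,D_0)+O_\prec(n^{-\eta}). \tag{4.6}$$

Let the pair $\{i,j\}$ realize $D_0$, and put $W=\operatorname{sign}(T_i-T_j)\,v^T(Z_i-Z_j)$. By Lemma C.2(b) with $\zeta=\eta/30$, $D(\theta_0+tv)=D_0+tW$ for $|t|\le n^{-\eta/2}$. Therefore
$$M\big(\theta_0+tv,D(\theta_0+tv)\big)=M(\theta_0,D_0)+t\Gamma+O_\prec(t^2),$$
where $\Gamma=v^T\nabla M+W\partial_hM$, evaluated at $(\theta_0,D_0)$.

Given the pairs $(T_k,Y_k)$, the variable $W$ has a bounded density. Moreover $|\partial_hM|\ge cD_0^3$ and $1\prec D_0$. Hence $|\Gamma|\ge n^{-\eta/4}$ w.h.p. One of the choices $t=\pm n^{-\eta/2}$ then raises $M$ by at least $n^{-3\eta/4}/2$. This contradicts (4.5) and (4.6). ∎

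## 5 Conclusions

Under our assumptions, the semiparametric likelihood of a discrete response needs no trimming, no bandwidth range and no pilot estimator when (1.4) holds. With the Gaussian kernel and more than eight moments, the plain maximizer is efficient. Inverting the likelihood ratio then gives confidence regions that involve no tuning constant. Once trimming is dropped, however, the kernel affects the rate of convergence of the index, and compactly supported kernels can destroy every polynomial rate.

Several cases are left open: equality in (1.4), kernels with $\kappa<2$, several heavy-tailed covariates, and jumps in the conditional density of $X^{(1)}$. We have not treated least squares or the other contrasts of DHP. We also use six derivatives, more than they require.

## A Appendix: definitions and assumptions

**Assumption A.1** *We have $m,d\ge2$. The set $\Theta\subset\mathbb R^{d-1}$ is compact, with $\theta_0$ in its interior. Model (1.1) holds with all $r_y>0$. For $\theta\in\Theta\setminus\{\theta_0\}$, the vector $(r_y(T))_{1\le y\le m}$ is not almost surely a function of $X\theta$.*

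**Assumption A.2** *We have $P(Y=y,\ X^{(1)}\in dt\mid Z=z)=p_y(t,z)\,dt$, where $p_y(\cdot,z)$ is six times continuously differentiable. For every $\varepsilon\in(0,1)$ there is a constant $C_\varepsilon$ such that*
$$|\partial_t^kp_y(t,z)|\le C_\varepsilon\,p_y(t,z)^{1-\varepsilon},\qquad 0\le k\le6 .$$

**Assumption A.3** *The vector $Z$ has all moments, and $I$ is positive definite.*

The last assumption is used only in Theorems 4.3(b) and 4.4.

**Assumption A.4** *For some unit vector $v$, the conditional density of $v^TZ$ given $T$ exists and is bounded by a constant.*

A *compact kernel* is even, Lipschitz, nonincreasing on $[0,\infty)$ and zero outside $(-1,1)$, and satisfies $K(u)\ge c(1-|u|)^k$ on $(-1,1)$ for some $k$.

REMARK. Assumptions A.1–A.3 allow $Z$ to be discrete. The bound in A.2 is preserved by products. It holds for normal, logistic and Student densities, and for the logit and probit links.

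In particular, logit and probit models with nondegenerate Gaussian $X$ satisfy A.1–A.4. They also satisfy $D(\theta_0)\to0$. Indeed, each $f_y$ is then positive and strongly log-concave, so its hazard rates tend to infinity in both tails. Rényi's representation of order statistics shows that its largest spacing tends to zero in probability.

## B Appendix: technical lemmas

In this appendix $K$ may also be compact, and $\theta$ ranges over a ball containing $\Theta$. Put $p_0=\sum_{y\ge1}p_y$. Then
$$F_y(x;\theta,h)=E\,p_y\big(x^{(1)}+\theta^T(z-Z)-hU,\ Z\big).$$
For a fixed group write $f=f_y(\cdot;\theta,0)$ and $g(t)=E\{Z\,p_y(t-\theta^TZ,Z)\}$.

**Lemma B.1** *Let $\partial^\gamma$ be a derivative in $(\theta,h)$ of order $|\gamma|\le6$. Let $|h|\le1$, $k\le6$ and $\varepsilon\in(0,1)$.*

*(a) $|\partial^\gamma F_y|\le C_\varepsilon(1+|z|)^{|\gamma|}F_y^{1-\varepsilon}$ and $|f^{(k)}|+|g^{(k)}|\le C_\varepsilon f^{1-\varepsilon}$.*

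*(b) For every $\zeta>0$, $f(t+u)/f(t)\to1$ uniformly over $\theta$, over $|u|\le n^{-\zeta}$ and over $t$ with $f(t)\ge n^{-2}$.*

*(c) For $y=Y$ and $y=0$, the variable $\sup_{\theta,|h|\le1}|\partial^\gamma\log F_y(X;\theta,h)|$ has all moments.*

**Proof.** For (a), differentiate under the expectation and use A.2 and Hölder's inequality; $Z$ and $U$ have all moments.

By (a), $f^\varepsilon$ is Lipschitz for every $\varepsilon\in(0,1)$. Taking $\varepsilon<\zeta/2$ gives (b). It also follows that $f(t+u)\ge f(t)/2$ for $|u|\le c_\varepsilon f(t)^\varepsilon$. Therefore
$$F_y(x;\theta,h)\ge c_\varepsilon F_y(x;\theta,0)^{1+\varepsilon},\qquad |h|\le1. \tag{B.1}$$

The variables $X\theta$ have bounded second moments, so $\int\sqrt f\le C$. For fixed $\theta$ this gives $P\{F_Y(X;\theta,0)\le\tau\}\le C\sqrt\tau$. By (a), $F_Y^\varepsilon$ is Lipschitz in $\theta$ with constant $C(1+|Z|)$. Take $\varepsilon=1/(8d)$, restrict to $|Z|\le\tau^{-\varepsilon}$, and use a grid of mesh $\tau^{2\varepsilon}$. We obtain
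$$P\{\inf_\theta F_Y(X;\theta,0)\le\tau\}\le C\tau^{1/4}. \tag{B.2}$$
By (a) and (B.1), for every $\varepsilon>0$ the supremum in (c) is at most $C_\varepsilon(1+|Z|)^6\{\inf_\theta F_Y(X;\theta,0)\}^{-\varepsilon}$. Now (B.2) gives (c). ∎

The ratio $F_y/F_0$ makes sense for all $h\in[0,\infty]$, with constant kernel weights at $h=\infty$.

**Lemma B.2** *For $|h|\le1$, $M$ is six times continuously differentiable and*
$$M(\theta,h)=M(\theta,0)-h^4B(\theta)+O(h^6).$$
*We have $B(\theta_0)>0$, and $M<M_0$ at every point of $\Theta\times[0,\infty]$ other than $(\theta_0,0)$. Relations (3.1)–(3.4) hold.*

**Proof.** Lemma B.1(c) gives the differentiability, and $\ell$ is even in $h$. At $h=0$,
$$\partial_h^2\log F_y=EU^2\,\frac{f_y''}{f_y},\qquad \partial_h^4\log F_y=EU^4\,\frac{f_y^{(4)}}{f_y}-3(EU^2)^2\Big(\frac{f_y''}{f_y}\Big)^2 .$$
Since $\sum_{y\ge1}f_y=f_0$, we get $\partial_h^2M(\theta,0)=0$ and $\partial_h^4M(\theta,0)=-24B(\theta)$. Taylor's formula gives the expansion of $M$, and the corresponding expansions of $h\partial_hM$ and $\nabla M$.

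Suppose that $B(\theta_0)=0$. Then $f_y'f_0-f_yf_0'$ has zero derivative. It is integrable, so it vanishes. Thus $r_y'=0$ on $\{f_0>0\}$ for all $y$, contrary to A.3.

By the information inequality $M\le M_0$, with equality only if $F_y/F_0=r_y(T)$ almost surely for all $y$. By A.1 this forces $\theta=\theta_0$. If also $h>0$, then for an independent copy $T'$ of $T$,
$$E\big[\{r_y(T)-r_y(T')\}K((T-T')/h)\mid T\big]=0 .$$
Multiply by $r_y(T)$, take expectations and symmetrize. This gives
$$E\big[\{r_y(T)-r_y(T')\}^2K((T-T')/h)\big]=0 .$$
Again $r_y'=0$ on $\{f_0>0\}$, a contradiction.

At $(\theta_0,0)$ we have $\nabla F_y=zf_y'-g_y'$, with $f_y=r_yf_0$ and $g_y=r_yg_0$. Hence $\nabla\ell=s$. Since $\sum_ye^{\ell}=1$, it follows that $\nabla M=0$ and $\nabla^2M=-I$ at this point. The local expansion and compactness now give the inequality in (3.1).

A class of functions indexed by a bounded Euclidean set, with a square-integrable Lipschitz constant, is Donsker (van der Vaart (1998), Example 19.7). So the derivatives of $L^*-nM$ of order at most five are uniformly $O_P(\sqrt n)$. With evenness in $h$, this gives the rest of (3.1)–(3.4). ∎

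## C Appendix: the isolated observations

**Lemma C.1** *For every $\varepsilon>0$, w.h.p., each $\theta\in\Theta$ admits an $i$ with $D_i(\theta)-\bar D_i(\theta)\ge n^{-\varepsilon}$.*

**Proof.** Fix $\theta$. We start with a block argument. Suppose that, on an interval of length at least $n^{c}b$, two different responses $y,y'$ satisfy
$$c/(nb)\le f_y\le C/(nb),\qquad f_{y'}\ge c/(nb).$$
Cut the interval into blocks of length $5b$. Call a block good if it contains exactly one point of group $y$, this point lies in its central fifth, and that fifth also contains a point of group $y'$. A good block gives an $i$ with $D_i\ge2b$ and $\bar D_i\le b$.

For a Poisson sample size with mean $n$, the blocks are good independently, with probabilities bounded below. Conditioning on the sample size being $n$ multiplies probabilities by at most $C\sqrt n$. So a good block exists, except with probability $O(\exp(-n^{c}))$.

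Now let $\varphi(t)$ be the second largest of $f_1(t),\dots,f_m(t)$. The integral $(m-1)\int\varphi$ is at least the error of the best classifier based on $X\theta$. Hence it is at least $E\{1-\max_yr_y(T)\}>0$. Since $\int\sqrt{f_0}\le C$, we get $\sup\varphi\ge c$, uniformly in $\theta$.

The function $\varphi$ is continuous with infimum zero. So it takes the value $1/(nb)$ with $b=n^{-\varepsilon/2}$, where we may assume $\varepsilon<1$. By Lemma B.1(b), the block argument applies on an interval of length $n^{-\varepsilon/4}$ around that point.

Take a union bound over a grid of mesh $1/n$ in $\Theta$. Between grid points, distances move by $O_\prec(1/n)$. ∎

**Lemma C.2** *Let all distances be taken at $\theta_0$.*

*(a) For every $\varepsilon>0$, w.h.p., each $i$ with $D_i>1/2$ satisfies $|D_i-\bar D_i|\ge n^{-\varepsilon}D_i/R$.*

*(b) Let $\rho=0$ and $\zeta>0$. Call $\{i,j\}$ a long pair if $j$ is the nearest neighbor of $i$ in some group and $|T_i-T_j|>n^{-\zeta}$. Then w.h.p., for every long pair, all other members of that group are farther from $T_i$ than $|T_i-T_j|+n^{-10\zeta}$. Moreover, the lengths of different long pairs differ by more than $n^{-10\zeta}$.*

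**Proof.** For each $\zeta>0$, the following holds w.h.p. for every group $y$:

(∗) If $t$ is within $n^{-\zeta}$ of an open interval of length $n^{-\zeta}$ containing no point of group $y$, then $f_y(t)\le n^{2\zeta-1}$.

Otherwise, by Lemma B.1(b), the interval would contain an empty cell, of probability at least $cn^{\zeta-1}$, of a fixed grid of mesh $n^{-\zeta}/3$. There are $O(n)$ cells of that probability, and each is empty with probability at most $\exp(-cn^\zeta)$.

(a) Take $\zeta=\varepsilon/8$. Work on (∗) and on the event $\max_i|T_i|\le n^\zeta R$. For dyadic $\Delta\in[1/2,2n^\zeta R]$, put $\tau=2n^{-\varepsilon}\Delta/R$.

Suppose that $i$ violates the assertion and that $\Delta<D_i\le2\Delta$. Let $k$ realize $\bar D_i$. Then $|T_k-T_i|$ is within $\tau$ of $D_i$. No point of group $Y_k$ lies between $T_i$ and $T_k$, so $f_{Y_k}(T_k)\le n^{2\zeta-1}$ by (∗).

Deleting observation $k$ does not change $D_i$. In the reduced sample, at most $Cn^\zeta R/\Delta$ indices have $D_i>\Delta$. Given the other observations, $(Y_k,T_k)$ must therefore fall in a set of probability at most
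$$Cn^{2\zeta-1}\,\tau\,n^\zeta R/\Delta\le Cn^{3\zeta-\varepsilon-1}.$$
Summing over $k$ and over the $O(\log n)$ values of $\Delta$ proves (a).

(b) Let $J=\{i:f_{Y_i}(T_i)\le n^{2\zeta-1}\}$. By (∗), all points involved in a violation belong to $J$. Since $T$ has all moments, $P(i\in J)\prec n^{2\zeta-1}$.

Consider two different pairs in $J$ whose lengths differ by at most $n^{-10\zeta}$. Integrate first over a point that belongs to only one of them. This gives a factor $Cn^{2\zeta-1}n^{-10\zeta}$. The expected number of such configurations is thus $O_\prec(n^{8\zeta-10\zeta})$, which tends to zero. ∎

## D Appendix: the expansion of $L-L^*$

Fix a group $y\in\{0,\dots,m\}$. Until the groups are recombined, sums run over its members. Put
$$N_i=\sum_{j\ne i}K\Big(\frac{X_i\theta-X_j\theta}h\Big),\qquad \lambda(t)=(n-1)h\Big(\int K\Big)f_y(t;\theta,h),\qquad \lambda_i=\lambda(X_i\theta).$$
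Thus $\lambda_i$ is the conditional mean of $N_i$ given observation $i$. With $G_y=\sum_i\log(N_i/\lambda_i)$,
$$L-L^*=\sum_{y=1}^mG_y-G_0 .$$

The exponential inequalities below are applied at fixed $(\theta,h)$, with $n^{-2/3}\le h\le1$. In applying them we truncate $|Z|$ at $n^\varepsilon$. This changes probabilities and expectations by less than any power of $n$. The sums concerned are Lipschitz in $(\theta,h)$, with polynomial constants on the event $\max_i|X_i|\le n$. A union bound over a polynomial grid therefore makes the estimates uniform.

Bernstein's inequality gives the first of the bounds
$$|N_i-\lambda_i|\prec1+\sqrt{\lambda_i},\qquad \sum_i(1+\lambda_i)^{-1}\prec R/h. \tag{D.1}$$
For the second, cover the index values by $O_\prec(R/h)$ cells of length $h/2$. A point in a cell containing $k$ members has $k\le C(1+N_i)\prec1+\lambda_i$. So each cell contributes $O_\prec(1)$.

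Fix a small $\varepsilon>0$. Call $i$ *sparse* if $\lambda_i<n^\varepsilon$, and *dense* otherwise. By (D.1), there are $O_\prec(n^\varepsilon R/h)$ sparse points. Since $\varepsilon$ is arbitrary, the factors $n^\varepsilon$ disappear from the final estimates. Everything so far holds for compact kernels too.

Now let $K(u)=\exp(-|u|^\kappa)$, and let $\Delta_i\le D_i$ be the nearest-neighbor distance of $i$ within the group. Put $e_j=|X_i\theta-X_j\theta|^\kappa/h^\kappa$ and $w_j=e^{-e_j}/N_i$. The entropy of the weights $w_j$ is at most $\log n$. Hence
$$\log N_i=-(\Delta_i/h)^\kappa+O(\log n),\qquad \sum_jw_je_j=(\Delta_i/h)^\kappa+O(\log n). \tag{D.2}$$
Differentiating, and applying Jensen's inequality to $\sum_jw_je_j^{1-1/\kappa}$, we get
$$h\,\partial_h\log N_i=\kappa(\Delta_i/h)^\kappa+O(\log n),\qquad \nabla\log N_i\prec h^{-1}+\Delta_i^{\kappa-1}h^{-\kappa}. \tag{D.3}$$
A dense point has $N_i\ge1$, hence $\Delta_i\le h\log n$. By (3.5),
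$$\sum_{i\ \rm dense}(\Delta_i/h)^\kappa\prec R/h. \tag{D.4}$$

**Lemma D.1** *Uniformly in $\theta\in\Theta$ and $n^{-2/3}\le h\le1$,*
$$L=L^*-A(\theta)h^{-\kappa}+O_\prec\big(\sqrt{nR/h}\big).$$
*For a compact kernel, $L\le L^*+O_\prec(\sqrt{nR/h})$, and the bound is two-sided when $h\ge D(\theta)+1/n$.*

**Proof.** A point that is dense in group $Y_i$ is also dense in group $0$. For such a point, $\log\hat r_i-\ell(Y_i,X_i;\theta,h)\prec\lambda_i^{-1/2}$. By (D.1) and the Cauchy–Schwarz inequality, these errors add up to $O_\prec(\sqrt{nR/h})$. By (D.4), these points contribute $O_\prec(R/h)$ to $Ah^{-\kappa}$.

For the other points, $\ell\prec1$ by Lemma B.1(c), and (D.2) gives
$$\log\hat r_i=-(D_i^\kappa-\bar D_i^\kappa)_+h^{-\kappa}+O(\log n). \tag{D.5}$$
Since $R/h\le n$, the first assertion follows.

For a compact kernel, use $\log\hat r_i\le0$ in place of (D.5). If $h\ge D(\theta)+1/n$, we also have $\hat r_i\ge n^{-C}$. ∎

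The derivatives require a finer argument. We use the following consequence of the exponential inequality of Giné, Latała and Zinn (2000) and the decoupling theorem of de la Peña and Montgomery-Smith (1995). Let the $W_i$ be i.i.d., and let $k$ be bounded and centered in each argument. For $x\ge1$, with probability at least $1-Ce^{-x}$,
$$\Big|\sum_{i\ne j}k(W_i,W_j)\Big|\le Cx^2\Big\{\|k\|_\infty+\sqrt n\sup_w\|k(w,\cdot)\|_2+\sqrt n\sup_w\|k(\cdot,w)\|_2+n\|k\|_2\Big\}. \tag{D.6}$$

**Proposition D.2** *For every $\eta>0$, relations (3.7)–(3.9) hold uniformly in $\theta\in\Theta$ and $n^{-2/3}\le h\le n^{-\eta}$.*

**Proof.** Let $\partial$ be either $h\partial_h$ or the derivative in one coordinate of $\theta$. Put $\sigma=1$ in the first case and $\sigma=1/h$ in the second. We prove that
$$\partial G_y=\sum_{i\ \rm sparse}\partial\log N_i+O_\prec(n^\varepsilon\sigma R/h+\sqrt n\,h^2). \tag{D.7}$$

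*Linearization.* Up to terms smaller than any power of $n$, the derivative of a kernel weight $K$ is $O_\prec(\sigma K)$. Bernstein's inequality gives $\partial N_i-\partial\lambda_i\prec\sigma(1+\sqrt{\lambda_i})$. By Lemma B.1, $\partial\log\lambda_i\prec1$. With $u_i=N_i/\lambda_i-1$, it follows that
$$u_i\prec\lambda_i^{-1/2},\qquad \partial u_i\prec\sigma\lambda_i^{-1/2}\qquad\text{when }\lambda_i\ge1 .$$
For dense points, therefore, $\partial\log(1+u_i)=\partial u_i+O_\prec(\sigma/\lambda_i)$.

Put $\chi(t)=\min\{1,(\lambda(t)-1)_+\}$. By (D.1),
$$\partial G_y=\sum_{i\ \rm sparse}\partial\log N_i+Q+O_\prec(n^\varepsilon\sigma R/h),\qquad Q=\sum_i\chi(X_i\theta)\,\partial u_i .$$

Write $W_i=(Y_i,X_i)$. Then $Q=\sum_{i\ne j}k(W_i,W_j)$, where $k(w,w')$ vanishes unless both arguments belong to the group, and otherwise equals
$$\chi(x\theta)\ \partial\,\frac{K((x\theta-x'\theta)/h)}{\lambda(x\theta)} .$$
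We have $Ek(w,W)=0$, because the undifferentiated ratio, restricted to the group, has the constant mean $1/(n-1)$. Put $k_1(w')=(n-1)Ek(W,w')$. Then $Ek_1(W)=0$, and $Q$ is the sum of $\sum_jk_1(W_j)$ and a degenerate $U$-statistic.

Write $K_h(t)=K(t/h)/(h\int K)$, $f_h=f*K_h$ and $g_h=g*K_h$. Here $g$, and $z'$ below, refer to the coordinate being differentiated. On $\{\lambda\ge1\}$ we have $f_h\ge1/n$. By Markov's inequality, this set has length $O_\prec(R)$. On it, Lemma B.1(a,b) and Taylor's formula give, for $j=0,1$,
$$|f^{(j)}|+|g^{(j)}|\prec f_h,\qquad |f_h^{(j)}-f^{(j)}|+|g_h^{(j)}-g^{(j)}|+|h\partial_hf_h|\prec h^2f_h. \tag{D.8}$$

*The degenerate part.* Up to a negligible term, $|k|\prec\sigma\,1\{\lambda\ge1\}K/\lambda$. Also $nhf\prec\lambda$ on $\{\lambda\ge1\}$. Hence
$$\|k\|_\infty\prec\sigma,\qquad n\|k(w,\cdot)\|_2^2+n\|k(\cdot,w)\|_2^2\prec\sigma^2,$$
$$n^2\|k\|_2^2\prec\sigma^2\int_{\lambda\ge1}\frac{nf}{\lambda}\prec\frac{\sigma^2R}h .$$
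Centering changes the bracket in (D.6) by at most a constant factor. The degenerate part is therefore $O_\prec(\sigma\sqrt{R/h})$.

*The linear part.* Let $w'$ belong to the group, and put $t'=x'\theta$. For a derivative in $\theta$ we have $\partial F_y=zf_h'-g_h'$. Integrating over $W$, and then by parts, gives
$$k_1(w')=-\int K_h(t-t')\Big\{\Big(\chi\,\frac{g-z'f}{f_h}\Big)'+\chi\,\frac{gf_h'-fg_h'}{f_h^2}\Big\}(t)\,dt .$$
On $\{\lambda>2\}$ the expression in braces equals
$$\frac{g'f_h-fg_h'-z'(f'f_h-ff_h')}{f_h^2}.$$
For $\partial=h\partial_h$, the identity $h\partial_hK_h(t)=-(tK_h(t))'$ gives
$$k_1(w')=\int K_h(t-t')\Big\{(t-t')\Big(\frac{\chi f}{f_h}\Big)'-\frac{\chi f\,h\partial_hf_h}{f_h^2}\Big\}dt .$$

The range $|t-t'|>1$ contributes negligibly. Elsewhere, by (D.8), both expressions in braces are $O_\prec(h^2)$ on $\{\lambda>2\}$ and $O_\prec(1)$ on $\{1\le\lambda\le2\}$. They vanish on $\{\lambda<1\}$. Consequently $k_1\prec1$ and
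$$Ek_1(W)^2\prec h^4+\int_{1\le\lambda\le2}f_h\prec h^4+\frac R{nh}.$$
By Bernstein's inequality, $\sum_jk_1(W_j)\prec\sqrt n\,h^2+\sqrt{R/h}$. This proves (D.7).

*Recombining the groups.* For $\partial=h\partial_h$, insert (D.3) into (D.7) and restore the dense points by (D.4). Adding the groups $1,\dots,m$ and subtracting group $0$ gives (3.7).

For (3.8), compare the sparse points of a group with its members in $S$. Both sets have $O_\prec(n^\varepsilon R/h)$ elements, and both contain every member with $\Delta_i>\delta$. By (D.3) and (3.5), their symmetric difference contributes
$$O_\prec(n^\varepsilon Rh^{-2}+R\,\delta^{\kappa-2}h^{-\kappa}).$$
Since $\delta\ge h$, this gives (3.8).

The first bound in (3.9) follows from (D.3). The second then follows from (3.5) and (3.8) with $\delta=1$. ∎

## E Appendix: preliminary localization

**Proposition E.1** *For both types of kernel there is $c>0$ such that w.h.p.*
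$$\sup_{\theta\in\Theta,\ h\ge1}L(\theta,h)\le n(M_0-c). \tag{E.1}$$
*For $K(u)=\exp(-|u|^\kappa)$, w.h.p. the maximum in (1.3) is attained and every maximizer satisfies (3.6). The same is true when $\theta$ is fixed at $\theta_0$.*

**Proof.** The kernel is a mixture of indicators of intervals. By the Glivenko–Cantelli theorem for slabs, the kernel sums divided by $n$ converge to their means, uniformly in the evaluation point, $\theta$ and $h$. For $h\ge1$, the limiting denominator at $X$ is at least $(\int K)\inf_\theta F_0(X;\theta,1)$. This is almost surely positive, by (B.1) and (B.2).

Fix $\tau>0$. The function $\log(\tau+e^\ell)$ is bounded, and continuous in $(\theta,1/h)\in\Theta\times[0,1]$. By the preceding paragraph and the uniform law of large numbers,
$$\frac Ln\le\frac1n\sum_i\log(\tau+\hat r_i)=E\log(\tau+e^\ell)+o_P(1),$$
uniformly on this compact set. As $\tau\downarrow0$, these continuous limits decrease to $M$, and $M<M_0$ there by Lemma B.2. By compactness, their maximum is below $M_0$ for some $\tau$. This proves (E.1).

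Relation (D.5) holds for every $i$ and every $h$. For $h\le n^{-2/3}$, it gives with Lemma C.1
$$L\le Cn\log n-A(\theta)h^{-\kappa}\le-n^{5/4}.$$

For $n^{-2/3}\le h\le1$, the error in Lemma D.1 is $O_\prec(n^{11/12})$. By (3.1), w.h.p.
$$L(\theta,h)\le nM_0-cn(|\theta-\theta_0|^2+h^4)+n^{1-c}.$$

Finally, take $h_1=(R^\kappa/n)^{1/(4+\kappa)}$. Since $\kappa\rho<1$, Lemmas B.2 and D.1 and (3.5) give $L(\theta_0,h_1)\ge nM_0-n^{1-c}$ w.h.p. Comparison with the three upper bounds, and the continuity of $L$, complete the proof. ∎
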